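# The Regret–Audit Frontier of Repeated Allocation without Money

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates one item per round, for $T$ rounds, among $K$ strategic agents. It cannot charge money and does not know the distribution of their values, but it can audit the recipient. Dai, Blanchard and Jaillet (2025) obtained regret $O(K^2)$ with $O(K^3\log T)$ audits, against lower bounds of $\Omega(K)$ on regret and $\Omega(1)$ on audits. In particular, it was open whether the number of audits must grow with $T$.

We show that it must: the optimal regret $\Theta(K)$ is attainable in exact equilibrium, and it takes $\Theta(K\log(T/K))$ audits. We also determine the whole trade-off. When nobody knows the distribution, keeping the regret plus the agents' total gain from deviating below $R$ takes $\Theta\big(K(1+\log_+(KT/R^2))\big)$ audits, for all $6K\le R\le T/96$. Thus $O(K)$ audits, whatever the horizon, suffice for $R$ of order $\sqrt{KT}$. In the model of Dai et al., we reach the same upper bound in perfect Bayesian equilibrium, and it is tight up to a constant factor and an additive $O(K\log K)$.

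## 1 Introduction

In repeated allocation, a planner receives one item in each of $T$ rounds and would like to give it to the agent who values it most. Values are private, and each of the $K$ agents reports whatever serves her best. The planner's *regret* is the welfare lost relative to always choosing the highest value. A second-price auction has no regret, but payments are often ruled out, for instance when computing time or donated food is distributed.

If the distribution of values is known, future allocations can replace money. Quotas and artificial currencies give approximate incentives (Jackson and Sonnenschein, 2007; Gorokh et al., 2021), and promised utilities give exact ones (Abreu et al., 1990; Balseiro et al., 2019). Blanchard and Jaillet (2024) proved that regret $O(\sqrt T)$ is then always achievable and cannot be improved in general. If the distribution is unknown but the agents are identically distributed, their reports can be compared with one another (Yin et al., 2022).

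For heterogeneous agents and an unknown distribution, Dai et al. (2025) brought in the audits of costly state verification (Townsend, 1979; Ben-Porath et al., 2014). After allocating, the planner may pay to see the recipient's true value. Under a mild distributional assumption, their mechanism has an equilibrium with regret $O(K^2)$ and $O(K^3\log T)$ audits. They also showed that regret $\Omega(K)$ is unavoidable and that regret $o(\sqrt{T/\log T})$ requires $\Omega(1)$ audits. These bounds leave the frontier between regret and audits undetermined. They are even compatible with constant regret from a constant number of audits.

Section 2 sets up the model. Section 3 gives a mechanism for which neither the planner nor the agents need to know the distribution. Section 4 proves matching lower bounds. Section 5 turns to exact equilibria in the model of Dai et al. (2025). Complete proofs are in the appendices.

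We make three contributions.

- Regret $R$ requires $\Omega(\log(T/R^2))$ audits already for two agents, and even if the planner knows the distribution. The reason is that each agent must be audited in every dyadic window before the deadline, until her remaining utility falls to about the square of the tolerated loss.
- A strategic agent's share of the welfare can be learned with so few audits that this lower bound is matched, in $K$, $T$ and $R$ simultaneously, up to $O(K)$ audits that we also prove necessary.
- Regret $18K$ with $55K\log(1+T/K)$ audits is possible in exact equilibrium, for arbitrary independent values. This closes both gaps left by Dai et al. (2025).

## 2 Problem statement

### 2.1 Model

There are $K\ge2$ agents. The value vectors $u_t\in[0,1]^K$ are i.i.d. with law $\nu$. In round $t\in[T]$:

1. Each agent $i$ observes $u_{t,i}$, and all agents simultaneously send messages.
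2. The planner gives the item to at most one agent. Let $x_{t,i}\in\{0,1\}$ indicate that $i$ receives it.
3. The planner may audit the recipient, which reveals her value. The allocation is not revoked.

Messages, allocations and audits are public. Messages may be vectors. This is no more general than reports in $[0,1]$, because a mechanism is an arbitrary measurable rule and $[0,1]$ is Borel isomorphic to $\mathbb R^d$. Our lower bounds also allow any further communication.

Agent $i$ maximizes $U_i=\mathbb E\sum_t u_{t,i}x_{t,i}$. The regret is
$$R_T=T\,\mathbb E\big[\max_i u_{1,i}\big]-\sum_iU_i .$$
We write $B_i$ for the expected number of audits of agent $i$, and $B_T=\sum_iB_i$.

A number *wins* against those of the other agents if it is the largest, with ties going to the lowest index. Let $f_{t,i}$ indicate that $u_{t,i}$ wins against the other values, and set
$$g_{t,i}=u_{t,i}f_{t,i},\qquad X_{t,i}=f_{t,i}\max_{j\ne i}u_{t,j},\qquad \mu_i=\mathbb E g_{t,i},\qquad m_i=\mathbb E X_{t,i}.$$
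So $\mu_i$ is the agent's *share* of the optimal welfare, and $X_{t,i}$ is what she would pay in a second-price auction. We have $m_i\le\mu_i$, $\sum_i\mu_i\le1$ and $R_T=\sum_i(T\mu_i-U_i)$. Throughout, $\log_+=\max(\log,0)$.

### 2.2 Considering strategic agents

**Definition 1.** A *protocol* is a mechanism together with a strategy profile. Given $\nu$, let $\varepsilon_i\ge0$ be the supremum of the increase in $U_i$ over all unilateral deviations of agent $i$, which may depend on $\nu$. The *augmented regret* is $\bar R_T=R_T+\sum_i\varepsilon_i$.

**Definition 2.** For a product law $\nu$, a profile is a *perfect Bayesian equilibrium* (PBE) if, after every history, no agent can increase her expected remaining utility by deviating. In that case $\bar R_T=R_T$.

We study two settings.

**Distribution-free.** The law $\nu$ is arbitrary, and neither the mechanism nor the strategies may depend on it. This is the requirement behind learning equilibria (Brafman and Tennenholtz, 2004).

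**Common prior.** The law $\nu$ is a product, known to the agents but not to the planner, and the agents play a PBE. This is the model of Dai et al. (2025).

### 2.3 Limits of existing mechanisms

Rare random inspections backed by a permanent punishment are a known way to discipline learning agents (Boursier and Perchet, 2020). Here, banning agent $i$ at time $t$ costs her about $(T-t)\mu_i$. As Dai et al. (2025) observed, it is enough to audit her at a rate inversely proportional to this stake. Two obstacles remain.

**The stake vanishes.** Summing $1/(T-t)$ gives $\log T$ audits per agent. To use fewer, something else must provide incentives near the deadline.

**The stake is unknown.** An agent who inflates the estimate of $\mu_i$ is audited less. A few initial audits do not obviously help: she can be honest during them and cheat only if they happen to flatter her. Dai et al. (2025) let agents flag bad estimates, which requires the agents to know $\nu$.

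## 3 Distribution-free setting

### 3.1 Description of `Probation`

The mechanism takes an integer $\rho$ with $1\le\rho\le\sqrt{T/(2K)}$, and sets
$$L=K\rho^2,\qquad n=\rho+4\log(T/K).$$
Agents report numbers in $[0,1]$. The *winner* of a round is the agent whose report $v$ wins among the agents who are not banned. Her *price* is the highest of their other reports, or $0$ if there is none.

**Audit phase ($t\le T-L$).** The winner receives the item. If an audit shows that $v$ differs from her value, she is banned forever. Each agent goes through three stages, and the winner's stage determines her audit probability.

| Stage | Audit probability | Duration |
|---|---|---|
| 1 | $v/\rho$ | $N_1$ rounds, until her winning reports sum to at least $n$ |
| 2 | $v$ | $N_2$ more rounds, until she has passed two more audits |
| 3 | $\min\{1,\ 16vH/(T-t)\}$, where $H=N_1/n+N_2$ | the rest of the phase |

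**Budget phase ($t>T-L$).** There are no audits. An agent's budget $\beta$ is $\rho$ plus the sum of the prices of her wins in rounds $1,\dots,L$. The winner receives the item if the prices of her earlier wins in the budget phase sum to at most $\beta$. Otherwise the item is discarded.

The budget phase is a second-price auction in artificial currency, as in Gorokh et al. (2021), with budgets taken from data. The new ingredient is $H$, which estimates $1/\mu_i$ up to a constant. Its first term is accurate, but lies can shrink it. Its second term is noisy, but lies cannot shrink it, since they never pass an audit. The order of the stages matters. To obtain a small $H$, an agent must risk her whole stake in stage 1 before she learns whether stage 2 will be lucky.

### 3.2 Theoretical results

**Theorem 1.** *For every law $\nu$ on $[0,1]^K$, `Probation` with truthful reports satisfies*
$$\bar R_T\le6K\rho\qquad\text{and}\qquad B_T\le68K\Big(1+\log\frac{T}{K\rho^2}\Big).$$

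The proof is in Appendix A. For the largest admissible $\rho$, the augmented regret is $O(\sqrt{KT})$ and each agent is audited $O(1)$ times in expectation.

## 4 On the necessity of audits

Both theorems of this section are proved in Appendix B.

### 4.1 Hardness with a known distribution

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $K\le R\le T$. In each case below there is a law $\nu$ on which every protocol with $\bar R_T\le R$, even one designed for $\nu$, satisfies $B_T\ge cK\log(c\Gamma)$.*

1. *$\Gamma=KT/R^2$.*
2. *$\Gamma=T/(KR^2)$, and $\nu$ is a product.*
3. *$\Gamma=(K^2T/R^3)^{1/2}$, and $\nu$ is a product.*

The $\Omega(1)$ bound of Dai et al. (2025) opposes an agent of constant value $2/3$ to one of value $1/3$ or $1$, who feigns the high value with small probability. We extend this instance to $K$ agents. We then confine the lies to one dyadic window and stop them before the likelihood ratio reaches $4$. This yields a separate constraint for each agent and each window, and the constraints add up.

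### 4.2 Hardness of learning

**Theorem 3.** *Let $T\ge K$, and suppose that a distribution-free protocol has $\bar R_T\le R$ for every $\nu$. Then $R\ge(K-1)/64$. If moreover $R\le T/96$, then $B_T\ge(K-1)/4$ for some $\nu$.*

**Corollary 1.** *Let $6K\le R\le T/96$. Among distribution-free protocols with $\sup_\nu\bar R_T\le R$, the optimal value of $\sup_\nu B_T$ is, up to universal constants,*
$$K\Big(1+\log_+\frac{KT}{R^2}\Big).$$

**Proof.** For the upper bound, use Theorem 1 with $\rho=\min\{\lfloor R/(6K)\rfloor,\lfloor\sqrt{T/(2K)}\rfloor\}$. For the lower bound, take the larger of the bounds in Theorem 2(1) and Theorem 3. ∎

## 5 Common prior setting

### 5.1 Informing the planner

We describe a mechanism that uses a finite list of numbers computed from $\nu$. A standard cross-reporting argument from implementation theory (see Maskin, 1999) removes this dependence. Every message carries either such a list or a veto. As long as all messages so far carry the same list, the planner uses it, truncating probabilities to $[0,1]$ if needed. After a veto, a disagreement or an unusable list, it never allocates again.

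The agents announce the true list as long as all past announcements were true, and veto otherwise. In the first case, a unilateral change of announcement gives remaining utility $0$, so it is not profitable. In the second case, another agent vetoes, so all strategies give $0$. A PBE for the informed planner therefore gives a PBE for the uninformed one, with the same regret and audits.

### 5.2 Description of `Promise`

Fix an integer $\rho\ge1$ and let $T'=T-4K\rho$. Agent $i$ holds a *promise* $w$, which will equal her expected remaining utility, and a *slack* $D$. Initially
$$w=w_0=T'\mu_i-14\rho,\qquad D=\rho .$$
If $w_0\le0$, she is *excluded* and never receives anything. Otherwise, let $\theta_i$ be a median of her value weighted by $g_{t,i}$, that is,
$$\mathbb E[g_{t,i}\mathbb 1\{u_{t,i}\le\theta_i\}]\ge\mu_i/2,\qquad \mathbb E[g_{t,i}\mathbb 1\{u_{t,i}\ge\theta_i\}]\ge\mu_i/2 .$$
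Set $b_i=3\rho\theta_i$. For a cap $\kappa$, let $\mu_i(\kappa)=\mathbb E[u_{t,i}\mathbb 1\{\min(u_{t,i},\kappa)\text{ wins against the other values}\}]$. Note that $\mu_i(1)=\mu_i$.

**Clock and tokens.** Some rounds are *ticks*, and the mechanism stops after $T'$ ticks. A non-excluded agent *retires* after tick $s_i=T'-\lceil8\rho/\mu_i\rceil$ and receives $4\rho$ tokens. A retired agent who has a token may request the item. If there is a request, the requester of lowest index spends a token, and all promises and slacks stay unchanged. If there is none, the round is a tick. At most $4K\rho$ tokens exist, so the $T'$ ticks fit within $T$ rounds.

The *token game* is this process alone, in which a spent token always delivers the item. Its state consists of the number of ticks and the token counts. Let $V_i$ be agent $i$'s value function in the Markov equilibrium provided by Lemma 6. When $i$ retires, the planner sets $\varphi_i=w/V_i(\text{current state})$. Each token that she spends then delivers the item with probability $\varphi_i$, and otherwise the item is discarded.

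**Ticks.** A non-excluded agent with $w>b_i$ is a *bidder* and reports a bid $v\in[0,1]$. For every other agent, the planner draws a fresh simulated bid from her marginal law. On a tick, each bidder is handled in one of two modes. If no bidder is served, the item is discarded.

- *Payment mode*, if $w\ge2$ and $D\ge5\sqrt w$. She is served if $v$ wins. Let $X$ be the highest other bid if she wins, and $0$ otherwise. Update
$$w'=w-\mu_i-(X-m_i),\qquad D'=D+(X-m_i).$$
- *Audit mode*, otherwise. Let $\kappa=1$ if $w\ge2$, and $\kappa=\theta_i$ if $w<2$. She is served if $\min(v,\kappa)$ wins. Update $w'=w-\mu_i(\kappa)$ and $D'=D$. If served, she is audited with probability $\min(v,\kappa)/w'$. A detected lie sets her promise to $0$.

Payment mode uses the promised-utility method (Balseiro et al., 2019; Blanchard and Jaillet, 2024). Payments make the slack fluctuate, and audits take over whenever it is too small to absorb this. The tokens settle the last part of a promise, when too little is at stake for either tool to work.

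### 5.3 Theoretical guarantees

**Theorem 4.** *For every integer $\rho\ge1$ and every product law $\nu$, `Promise` has a PBE with*
$$R_T\le18K\rho\qquad\text{and}\qquad B_T\le55K\log\Big(1+\frac T{K\rho^2}\Big).$$

The proof is in Appendix C. Taking $\rho=\lfloor R/(18K)\rfloor$ and applying cases 2 and 3 of Theorem 2 gives the following.

**Corollary 2.** *Let $18K\le R\le T$. In the common prior setting, the optimal worst-case number $B^*(R)$ of audits for regret $R$ satisfies*
$$cK\log\Big(c\max\Big\{\frac T{KR^2},\sqrt{\frac{K^2T}{R^3}}\Big\}\Big)\le B^*(R)\le O\Big(K\log\Big(1+\frac{KT}{R^2}\Big)\Big).$$

The two sides always agree up to a constant factor and an additive $O(K\log K)$. They agree up to a constant factor alone when $R\le c'\max\{K(T/K)^{1/4},\sqrt T/K\}$, for a small universal $c'>0$. In particular, $B^*(18K)=\Theta(K\log(T/K))$ once $T/K$ exceeds a constant.

## 6 Conclusion

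Below the square-root rate, each halving of the regret costs on average a constant number of audits per agent. Not knowing the distribution costs another constant number per agent.

Some questions remain. For independent values and $R$ close to $\sqrt{KT}$, our bounds differ by an additive $O(K\log K)$. Our upper bounds exhibit one good equilibrium, which is approximate in Section 3 and exact in Section 5, and they say nothing about other equilibria. Finally, we have only treated exact audits.

## References

D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

S. Balseiro, H. Gurkan and P. Sun. Multiagent mechanism design without money. *Operations Research*, 2019.

E. Ben-Porath, E. Dekel and B. Lipman. Optimal allocation with costly verification. *American Economic Review*, 2014.

M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.

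E. Boursier and V. Perchet. Selfish robustness and equilibria in multi-player bandits. *COLT*, 2020.

R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence*, 2004.

Y. Dai, M. Blanchard and P. Jaillet. Non-monetary mechanism design without priors: achieving efficiency via adaptive costly audits. arXiv:2502.08412, 2025 (version of May 2026). Preliminary version in *COLT*, 2025.

G. Debreu. A social equilibrium existence theorem. *PNAS*, 1952.

A. Gorokh, S. Banerjee and K. Iyer. From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research*, 2021.

M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 1999.

R. Townsend. Optimal contracts and competitive markets with costly state verification. *Journal of Economic Theory*, 1979.

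S. Yin, S. Agrawal and A. Zeevi. Online allocation and learning in the presence of strategic agents. *NeurIPS*, 2022.

## Appendix A. Supplementary material for Section 3

Fix an agent $i$ and drop her index. The other agents are truthful, so they are never banned. We realize the audits with i.i.d. uniform variables $\xi_t$: the winner is audited when $\xi_t$ is below her audit probability. We extend the sequence $(u_t,\xi_t)$ to all $t\ge1$.

**Lemma 1.** *If the agent is truthful, then $U\ge T\mu-L\mu/(2\rho)$ and $B_i\le68(1+\log(T/L))$.*

For an arbitrary strategy, let $\tau$ be the round in which she is banned, or $\infty$ if there is none. Let $\ell_t$ be her report if $t\le T-L$ and she wins round $t$ with a false report, and let $\ell_t=0$ otherwise. Define
$$\Phi=2\,\mathbb E\sum_t\ell_t-\mu\,\mathbb E(T-\tau)_+ .$$

**Lemma 2.** *Every strategy satisfies $U\le T\mu+\rho+1+\frac12\sqrt{L\mu}+\Phi$.*

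**Lemma 3.** *Every strategy satisfies $\Phi\le2\rho+K\mu/8$.*

**Proof of Theorem 1.** Lemma 1 gives the audit bound and $R_T\le L/(2\rho)=K\rho/2$. Together, the three lemmas give
$$\varepsilon_i\le3\rho+1+\frac{K\mu_i}8+\frac{\sqrt{L\mu_i}}2+\frac{L\mu_i}{2\rho}.$$
Since $\sum_i\mu_i\le1$ and $\sum_i\sqrt{L\mu_i}\le\sqrt{KL}=K\rho$, we get $\sum_i\varepsilon_i\le4K\rho+9K/8$. Hence $\bar R_T\le6K\rho$. ∎

### A.1 Proof of Lemma 1

*Utility.* Let $S_k=\sum_{s=1}^kX_{T-L+s}$, and let $M$ be the number of $k\in[L]$ with $S_{k-1}>\beta$. The event $S_{k-1}>\beta$ is independent of round $T-L+k$. Hence $U=T\mu-\mu\,\mathbb EM$, and
$$m\,\mathbb EM=\mathbb E\sum_{k=1}^LX_{T-L+k}\mathbb 1\{S_{k-1}>\beta\}\le\mathbb E(S_L-\beta)_+ .$$
We have $S_L-\beta=Z-\rho$ with $Z=S_L-\sum_{t\le L}X_t$. Since $2L\le T$, the variable $Z$ is centered with variance at most $2Lm$. The inequality $(z-\rho)_+\le z^2/(4\rho)$ then gives $\mathbb EM\le L/(2\rho)$ if $m>0$. If $m=0$, then $M=0$ almost surely.

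*Audits.* If $\mu=0$, she is almost surely never audited, so assume $\mu>0$. Stage 1 contributes at most
$$\frac{n+1}\rho\le2+\frac{4\log(T/L)+8\log\rho}\rho\le5+4\log(T/L),$$
and stage 2 contributes at most $2$.

For stage 3, define $N_1,N_2,H$ on the infinite sequence. Wald's identity gives $\mu\mathbb EN_1\le n+1$. Each round of stage 2 produces an audit with probability $\mu$, so $\mu\mathbb EN_2=2$. Thus $\mu\mathbb EH\le4$. Whether round $t$ is in stage 3, and if so the value of $H$, are determined before round $t$. Stage 3 therefore contributes at most
$$\sum_{t\le T-L}\frac{16\mu\,\mathbb EH}{T-t}\le64\Big(\frac12+\log\frac TL\Big).$$
The three contributions add up to at most $39+68\log(T/L)$. ∎

### A.2 Proof of Lemma 2

Consider a round of the audit phase that she wins with report $v$. If $v$ is at most her value, she would also have won truthfully. Otherwise $\ell_t=v$, which bounds both her value and her price. In both cases,
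$$\text{value}\le g_t+\ell_t,\qquad\text{report}\le g_t+\ell_t,\qquad\text{price}\le X_t+\ell_t.\tag{1}$$
The event $\{\tau\ge t\}$ is independent of $u_t$. Her expected utility in the audit phase is thus at most $\mu\sum_{t\le T-L}\mathbb P(\tau\ge t)+\mathbb E\sum_t\ell_t$.

In the budget phase she receives items only if $\tau=\infty$. Their prices sum to at most $\beta+1$, and value minus price is at most $g_t-X_t$ in each round. Her expected utility in this phase is thus at most
$$\mathbb E\big[\mathbb 1\{\tau=\infty\}\big(L(\mu-m)+\beta+1\big)\big]\le L\mu\,\mathbb P(\tau=\infty)+\mathbb E(\beta+1-Lm)_+ .$$
By (1), $\beta\le\rho+\sum_{t\le L}X_t+\sum_t\ell_t$. Moreover $\mathbb E(\sum_{t\le L}X_t-Lm)_+\le\frac12\sqrt{Lm}\le\frac12\sqrt{L\mu}$. Add the two phases and use $\sum_{t\le T}\mathbb P(\tau\ge t)=T-\mathbb E(T-\tau)_+$. ∎

### A.3 Proof of Lemma 3

Let $a_t$ be her audit probability if she wins round $t$ with a false report, and $0$ otherwise. For any nonnegative $W_t$ determined before $\xi_t$ is drawn,
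$$\mathbb E\sum_ta_tW_t=\mathbb E[W_\tau\mathbb 1\{\tau<\infty\}].\tag{2}$$
We have $\ell_t=\rho a_t$ in stage 1, $\ell_t=a_t$ in stage 2, and $\ell_t\le a_t\big(1+\frac{T-t}{16H}\big)$ in stage 3. Let $E_k$ be the event that she is banned in stage $k$, and let $\Delta=\mathbb E[(T-\tau)\mathbb 1_{E_1}]$. Then (2) gives
$$\Phi\le2\rho-\mu\Delta+J,\qquad\text{where } J=\mathbb E\Big[\mathbb 1_{E_3}(T-\tau)\Big(\frac1{8H}-\mu\Big)\Big].\tag{3}$$
Passing an audit in stage 2 requires a truthful win, hence $\xi_t<g_t$. These events are i.i.d. with probability $\mu$, whatever her strategy. If $\mu=0$, she almost surely never reaches stage 3 and we are done. Assume $\mu>0$.

*Stage 2 limits the gain.* Let $F$ be the event that she completes stage 1 unbanned with $N_1<n/(8\mu)$. The integrand of $J$ can be positive only on $F\cap E_3$, where it is at most $(T-N_1)/(8N_2)$. Let $N'$ be the number of rounds after $N_1$ up to the second one with $\xi_t<g_t$. Then $N_2\ge N'$, and $N'$ is independent of the first $N_1$ rounds. It is negative binomial, so
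$$\mathbb E\frac1{N'}\le\sum_{k\ge2}\frac{(k-1)\mu^2(1-\mu)^{k-2}}{k-1}=\mu .$$
Therefore $J\le\frac\mu8\,\mathbb E[\mathbb 1_F(T-N_1)]$.

*Stage 1 pays for it.* Let $G=\{\sum_{t\le n/(8\mu)}g_t\ge n/2\}$. Since $\mathbb Ee^{g_t}\le e^{(e-1)\mu}$, Markov's inequality gives
$$\mathbb P(G)\le e^{(e-1)n/8-n/2}\le e^{-n/4}\le K/T .$$
On $F\setminus G$, (1) implies $\sum_{t\le N_1}\ell_t\ge n/2$. Hence
$$\mathbb 1_F(T-N_1)\le T\mathbb 1_G+\frac2n\sum_{t\text{ in stage 1}}(T-t)\ell_t .$$
By (2), the right side has expectation at most $K+2\rho\Delta/n\le K+2\Delta$. So $J\le K\mu/8+\mu\Delta/4$, and (3) gives the claim. ∎

## Appendix B. Supplementary material for Section 4

**The instances.** Agent $K$ always has value $2/3$. In each round, every agent $i<K$ is *active* with probability $q$, in one of two ways.

- *Exclusive activity:* exactly one uniformly chosen agent is active, so $q=1/(K-1)$.
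- *Independent activity:* agents are active independently, with $q\le1/K$. The law $\nu$ is then a product.

An inactive agent has value $0$. An active agent has value $1/3$ if $Y_{t,i}=0$, and value $1-i/(6K)$ if $Y_{t,i}=1$, where the $Y_{t,i}$ are independent fair bits. In the latter case she is *high*.

Let $C_{t,i}$ indicate that $i$ is active and no $j<i$ is high. Then $f_{t,i}=C_{t,i}Y_{t,i}$, and $q_i'=\mathbb EC_{t,i}\ge q/2$ by a union bound. For $i<K$, define
$$Z_i=\sum_t|x_{t,i}-f_{t,i}|,\qquad z_i=\mathbb EZ_i,\qquad e_i=1+\varepsilon_i+5z_i .$$

**Lemma 4.** *We have $\sum_iz_i\le12KR_T$, and also $\sum_iz_i\le12R_T+2T\,\mathbb P(\text{at least two agents are high in round }1)$.*

**Proof.** A round contributes at most $2$ to $\sum_iZ_i$, and it contributes only if the agent of highest value is not served. Its regret is then at least $1/(6K)$. It is at least $1/6$ unless two agents are high. ∎

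**Lemma 5.** *Let $i<K$, and let $L$ be an integer with $(96e_i)^2/q\le L\le T/2$. Then agent $i$ is audited at least $1/128$ times in expectation during the window $I=(T-2L,T-L]$.*

**Proof of Theorem 2.** The windows for which $L$ is a power of two are disjoint. At least $\log_2\big(Tq/(192e_i)^2\big)$ of them satisfy the hypothesis of Lemma 5. Let $\bar e$ be the average of $e_1,\dots,e_{K-1}$. Jensen's inequality gives
$$B_T\ge\frac{K-1}{128}\log_2\frac{Tq}{(192\bar e)^2}.$$
We bound $\bar e$ using Lemma 4, $\bar R_T\le R$ and $K\le R$.

1. With exclusive activity, $\sum_ie_i\le61R$. So $Tq/\bar e^2\ge(K-1)T/(61R)^2$.
2. With independent activity and $q=1/K$, $\sum_ie_i\le61KR$. So $Tq/\bar e^2\ge T/(122^2KR^2)$.
3. With independent activity and $q=\sqrt{R/T}/K$, two agents are high with probability at most $K^2q^2/8=R/(8T)$. So $\sum_ie_i\le63R$, and $Tq/\bar e^2\ge(K^2T/R^3)^{1/2}/126^2$. ∎

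### B.1 Proof of Lemma 5

We drop the index $i$, so that $u_t$ now denotes her value.

*Imitation.* Suppose that she generates fake values $\tilde u_t$ online, from her own values and private coins, and follows her prescribed strategy as if they were true. The *imagined play* is the run of the protocol in which her values and audit results are the $\tilde u_t$, with all other randomness unchanged. Tildes refer to this play.

Round $t$ is a *lie* if $\tilde u_t\ne u_t$. Let $\tau$ be the first lie at which she is audited in the imagined play, or $\infty$ if there is none. The real and imagined plays coincide up to and including the allocation of round $\tau$. Her real utility is therefore at least
$$\sum_{t\le\tau\wedge T}u_t\tilde x_t\ \ge\sum_{t\le\tau\wedge T}u_t\tilde f_t-\tilde Z\max_tu_t .\tag{4}$$

*The deviation.* Let $\eta=1/(3\sqrt{qL})<1$ and $\Lambda_0=1$. Call round $t$ *open* if $t\in I$, she is active, and $\Lambda_{t-1}<2$. In an open round with $Y_t=0$, she sets $\tilde Y_t=1$ with probability $\eta$. In all other cases $\tilde Y_t=Y_t$. Her fake value is the one given by $\tilde Y_t$. Set $\Lambda_t=\Lambda_{t-1}(1+\eta(2\tilde Y_t-1))$ in open rounds, and $\Lambda_t=\Lambda_{t-1}$ otherwise.

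In an open round, $\tilde Y_t=1$ with probability $(1+\eta)/2$. So the law $Q$ of the imagined play has density $\Lambda_T\le4$ with respect to the law $P$ of the prescribed play. Let $B_I$ be the expected number of her audits in $I$ under $P$. It follows that $\mathbb E\tilde Z\le4z$, and that she has at most $4B_I$ imagined audits in $I$ in expectation.

We also have $\mathbb E_P\Lambda_T^2\le(1+q\eta^2)^L\le e^{1/9}$. Since $\lambda\le2(\lambda-1)^2$ for $\lambda\ge2$,
$$Q(\Lambda_T\ge2)\le2\,\mathbb E_P(\Lambda_T-1)^2\le2(e^{1/9}-1)<1/4 .$$

*Gain.* For $t\in I$, the event $\Lambda_{t-1}<2$ thus has probability at least $3/4$. Given this event, round $t$ is a lie with $C_t=1$ with probability $q'\eta/2$. Each such round has $f_t=0$, $\tilde f_t=1$ and $u_t=1/3$. Hence
$$\mathbb E\sum_{t\le T}u_t\tilde f_t\ge T\mu+Lq'\eta/8 .$$

*Loss.* The imagined play depends on $Y_t$ only through $\tilde Y_t$. Given that play up to the audit decision of round $t$, the round is therefore a lie with probability at most $\eta/(1+\eta)$. So $\mathbb P(\tau<\infty)\le4\eta B_I$. Fewer than $2L$ rounds follow $\tau$, and $\tilde f_t\le C_t$, which is independent of $\{\tau<t\}$. Hence
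$$\mathbb E\sum_{\tau<t\le T}u_t\tilde f_t\le2Lq'\cdot4\eta B_I .$$

Her prescribed strategy earns at most $T\mu+z$. Comparing this with (4) gives
$$\varepsilon+5z\ge Lq'\eta\,\big(\tfrac18-8B_I\big).$$
Finally, $Lq'\eta\ge\sqrt{qL}/6\ge16e_i$. If $B_I<1/128$, we would get $\varepsilon+5z>e_i$, which contradicts the definition of $e_i$. ∎

### B.2 Proof of Theorem 3

For $S\subseteq[K-1]$, let $\nu_S$ be the instance with exclusive activity, modified so that $Y_{t,i}=0$ for all $i\notin S$. We indicate the instance by an argument $S$. The proof of Lemma 4 still gives $\sum_iz_i(S)\le12R_T(S)$.

Let $i\notin S$ and $S'=S\cup\{i\}$. Under $\nu_S$, her prescribed strategy earns at most $z_i(S)/3$. Suppose that she instead imitates, as in Section B.1, with independent fair bits $\tilde Y_t$. Because the protocol is distribution-free, the imagined play has the law of the prescribed play under $\nu_{S'}$.

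The $\tilde f_t$ are i.i.d., and their sum has mean $N=T/(2(K-1))\ge1/2$. Since $\mathbb P(\tau<\infty)\le B_i(S')$, the sum $\sum_{t\le\tau\wedge T}\tilde f_t$ has mean at least $N(1-B_i(S'))$. This sum is also at least $1$ whenever some $\tilde f_t$ equals $1$, because $\tilde f_\tau=1$ if $\tau<\infty$. Her values are at most $1/3$, and equal to $1/3$ when $\tilde f_t=1$. So (4) gives
$$3\varepsilon_i(S)+z_i(S)+z_i(S')\ge\max\big\{N(1-B_i(S')),\ 1-e^{-N}\big\}.$$
Sum over all pairs $(i,S)$ with $i\notin S$, and divide by $2^{K-1}$. The left side is then at most $12R$. Writing $B=\max_SB_T(S)$, we obtain
$$12R\ge\frac T4-\frac{TB}{2(K-1)}\qquad\text{and}\qquad12R\ge\frac{K-1}2\big(1-e^{-1/2}\big).$$
The first inequality gives $B\ge(K-1)/4$ when $R\le T/96$. The second gives $R\ge(K-1)/64$. ∎

## Appendix C. Supplementary material for Section 5

By Section 5.1, we may assume that the planner knows $\nu$. In the profile that we consider, bidders are truthful and retired agents follow the equilibrium of Lemma 6.

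Fix a non-excluded agent $i$, drop her index, and let $\pi=\mathbb Ef_{t,i}$ be her probability of having the winning value. The definition of $\theta$ gives
$$\mathbb P(u\ge\theta)\ge\mu/2,\qquad \theta\ge\pi\theta\ge\mu/2,\qquad \mu/2\le\mu(\theta)\le\mu .\tag{5}$$

**Lemma 6.** *The token game has a Markov profile that is an equilibrium from every state. At any state in which agent $i$ has just retired, $V_i\ge b$.*

**Lemma 7.** *Whatever the bids, $w$ is nonnegative and nonincreasing, $D\ge1$, and audit probabilities lie in $[0,1]$. Moreover $w\le b$ at retirement, so that $\varphi\in[0,1]$.*

**Lemma 8.** *On a tick, and for any other bids, a truthful bid maximizes the bidder's expected sum of current utility and next promise. If the other bids have law $\nu_{-i}$ and are independent of her value, this maximum has mean $w$.*

**Lemma 9.** *Under the profile, $B_i\le52\log(1+T\mu/\rho^2)+3\log(1+T\pi/\rho^2)$.*

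**Proof of Theorem 4.** Let all agents but $i$ follow the profile. Their requests depend only on their own values and the state of the token game, and bids do not affect that state. After retirement, the expected payoff of $i$ is $\varphi$ times her payoff in the token game. Her prescribed strategy is therefore optimal, and at retirement it is worth $\varphi V_i=w$.

Before retirement, whether a round is a tick is independent of her value, her message and the other bids. Indeed, bidders are not retired, by Lemma 7, and the bids of retired agents are simulated. The other bids, real or simulated, have law $\nu_{-i}$. If the round is not a tick, or if she is not a bidder, she receives nothing and $w$ is unchanged. Otherwise Lemma 8 applies. By backward induction, her optimal remaining utility after any history is $w$, and the profile attains it.

Excluded agents get $0$ whatever they do, so the profile is a PBE. Every agent has $U_i\ge T'\mu_i-14\rho$. Hence $R_T\le4K\rho\sum_i\mu_i+14K\rho\le18K\rho$. Since $\sum_i\mu_i\le1$ and $\sum_i\pi_i=1$, Lemma 9 and Jensen's inequality give the audit bound. ∎

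### C.1 Proof of Lemma 6

Each round advances the clock or uses a token, so we can argue by backward induction on the state. Fix a state and the continuation values at its successors. Suppose that each eligible agent $j$ requests with probability $\lambda_j$. Given $\lambda_j$, it is best for her to request on the top $\lambda_j$-quantile of her value, randomizing at an atom if necessary. With $F_j^{-1}$ her quantile function, her payoff is
$$\prod_{k<j}(1-\lambda_k)\int_{1-\lambda_j}^1F_j^{-1}(y)\,dy$$
plus a multilinear function of $\lambda$. This is continuous in $\lambda$ and concave in $\lambda_j$. A game with compact convex strategy sets and continuous payoffs that are concave in the player's own strategy has a Nash equilibrium (Debreu, 1952). In such an equilibrium almost every value best responds, and we assign a best response to the remaining values.

For the bound, let $i$ request whenever $u\ge\theta$ and she has a token. After her retirement there are $k=\lceil8\rho/\mu\rceil$ ticks, hence at least $k$ rounds in which nobody else requests. The others' requests are independent of her current value, so her values in the first $k$ such rounds are i.i.d. with her marginal law.

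By (5), the number of these values that are at least $\theta$ stochastically dominates $N\sim\mathrm{Bin}(k,4\rho/k)$. She spends a token on each of them unless she has run out, and every token that she spends earns at least $\theta$. Hence
$$V_i\ge\theta\,\mathbb E\min(N,4\rho)=\theta\big(4\rho-\tfrac12\mathbb E|N-4\rho|\big)\ge\theta(4\rho-\sqrt\rho)\ge b .\qquad∎$$

### C.2 Proof of Lemma 7

In payment mode, $0\le\mu-m+X\le2\le w$, so $0\le w'\le w$. Also $D\ge5\sqrt2>7$, so $D'>6$.

In audit mode with $w\ge2$, we have $w'\ge1=\kappa$. In audit mode with $w<2$, we have $w>3\rho\theta$ and $\mu(\theta)\le2\theta$ by (5). Hence
$$w'\ge w/3\ge\rho\theta\ge\kappa .\tag{6}$$
This proves the first sentence of the lemma.

While she is a bidder with $w\ge2$, each tick lowers $w+D$ by at least $\mu$, and $w+D$ stays positive. There are thus at most $(w_0+\rho)/\mu$ such ticks. While she is a bidder with $w<2$, each tick lowers $w$ by at least $\mu/2$, so there are at most $4/\mu$ such ticks. The number of ticks before $w\le b$ is therefore at most
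$$\frac{w_0+\rho+4}\mu\le T'-\frac{9\rho}\mu\le s_i .\qquad∎$$

### C.3 Proof of Lemma 8

In payment mode, the sum is $u\mathbb 1\{v\text{ wins}\}-X+(w-\mu+m)$. Up to a constant, this is the payoff of a second-price auction, so $v=u$ is optimal. Its mean is then $(\mu-m)+(w-\mu+m)=w$.

In audit mode, a truthful bid gives $w'+u$ if it is served and $w'$ otherwise. A false bid gives $w'+u-\min(v,\kappa)$ if it is served and $w'$ otherwise. It could thus help only when it is served and the truthful bid is not. In that case $\min(u,\kappa)<\min(v,\kappa)$, which forces $u<\min(v,\kappa)$, so the false bid is worse. The truthful mean is $w'+\mu(\kappa)=w$. ∎

### C.4 Proof of Lemma 9

A tick in audit mode produces at most $\mu(\kappa)/w'$ audits in expectation.

*Ticks with $w\ge2$.* Consider the potential $\Psi=\log(1+w/D^2)\ge0$. Initially $\Psi\le\log(1+T\mu/\rho^2)$.

In audit mode, $D^2<25w$ and $w'\ge w/2$. So
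$$\Psi-\Psi'=\log\frac{D^2+w}{D^2+w-\mu}\ge\frac\mu{26w}\ge\frac1{52}\cdot\frac\mu{w'} .$$

In payment mode, let $\zeta=X-m\in[-m,1]$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le m\le\mu$. We have $w'/D'^2=h(\zeta)$, where $h(y)=(w-\mu-y)/(D+y)^2$. For $y\in[-m,1]$, we have $D+y\ge6D/7$ and $w-\mu-y\le w\le D^2/25$. Since $D>7$,
$$\frac{h''(y)}2=\frac2{(D+y)^3}+\frac{3(w-\mu-y)}{(D+y)^4}\le\frac1{D^2}\Big(\frac27\Big(\frac76\Big)^3+\frac3{25}\Big(\frac76\Big)^4\Big)\le\frac1{D^2}.$$
Taylor's formula gives $\mathbb Eh(\zeta)\le h(0)+\mu/D^2=w/D^2$. By Jensen's inequality, $\mathbb E\Psi'\le\Psi$.

Summing over all ticks with $w\ge2$, they produce at most $52\log(1+T\mu/\rho^2)$ audits in expectation.

*Ticks with $w<2$.* By (6), each of them produces at most $3(w-w')/w\le3\log(w/w')$ audits in expectation and leaves $w'\ge\rho\theta$. The sum telescopes to at most $3\log_+(2/(\rho\theta))$. The agent is not excluded, so $\mu>14\rho/T$. With (5), this gives
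$$\frac2{\rho\theta}\le\frac{4\pi}{\rho\mu}\le\frac{T\pi}{\rho^2}.\qquad∎$$
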